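\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\nalg}[1]{$\|$\textsf{#1}$\|$}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\Send}{Send}

\title{Error Feedback under $(L_0,L_1)$-Smoothness:\\ Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
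We determine the round complexity of distributed nonconvex optimization with contractive compression under $(L_0,L_1)$-smoothness, for the class of linear-span methods. Suppose that $n\ge2$ clients use $\alpha$-contractive compressors and stochastic gradients of variance $\sigma^2$. Let $\Delta$ bound the initial suboptimality, and let $\delta$ bound the gap between the global infimum and the average local infimum. The number of rounds needed to reach expected gradient norm $\epsilon$ is
\[
\Theta\left(\frac{\big(L_0+L_1^2(\Delta+\delta)\big)\Delta}{\epsilon^2}
\left[\frac1\alpha+\frac{\sigma^2}{n\epsilon^2}+\frac{\log(1+\alpha\sigma^2/\epsilon^2)}{\log(1/(1-\alpha))}\right]\right),
\]
apart from an additive initialization cost that does not depend on $\epsilon$. The upper bound is attained by a normalized error feedback method with randomly truncated transmissions, whose expected number of messages is bounded independently of $\sigma$. The lower bound shows that neither the logarithm nor the quadratic dependence on $L_1$ can be removed. To our knowledge, both bounds are new even for $L_1=0$. We also replace the doubly exponential factor in the known guarantee for normalized \alg{EF21} with untuned stepsizes by a polynomial one.
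\end{abstract}

\tableofcontents

\section{Introduction}

When a large model is trained on many machines, exchanging gradients can take longer than computing them. Compression shortens the messages, but biased compressors such as top-$k$ can destroy convergence. Error feedback \citep{seide,ef21} restores it by keeping track of what has not yet been transmitted.

Most of the theory of error feedback assumes Lipschitz gradients. Neural network losses are better described by $(L_0,L_1)$-smoothness \citep{zhang,chen}, which lets the curvature grow with the gradient norm. \citet{source} gave the first analysis of error feedback under this condition. Their normalized methods \nalg{EF21} and \nalg{EF21-SGDM} converge at the rates $\cO(K^{-1/2})$ and $\cO(K^{-1/4})$ in $K$ rounds, with no bound on the dissimilarity of the local gradients.

Their results leave three issues open. First, the deterministic guarantee allows any stepsize scale $\gamma_0$, but contains a factor that is doubly exponential in $L_1\gamma_0$. The stochastic guarantee requires $\gamma_0\le1/(16L_1)$. Second, noise and compression interact through a term that is polynomial in $\sigma/\epsilon$ and does not decrease with the number of clients. Third, the tuned complexities are quadratic in $L_1$, whereas the single-node complexity is linear in $L_1$ \citep{liang}. This paper shows that \emph{the doubly exponential factor can be removed, the interaction term is exactly logarithmic, and the quadratic dependence is necessary}.

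\subsection{Contributions}

With the notation of the abstract, we write throughout
\begin{equation}\label{eq:notation}
\bar L:=L_0+L_1^2(\Delta+\delta),\quad
\lambda:=\log\frac1{1-\alpha},\quad
\chi:=\frac{\alpha\sigma^2}{\epsilon^2},\quad
\Phi:=\frac1\alpha+\frac{\sigma^2}{n\epsilon^2}+\frac{\log(1+\chi)}{\lambda}.
\end{equation}
Note that $\lambda\ge\alpha$. For $\alpha=1$ we set $1/\lambda=0$.

\paragraph{$\bullet$ Polynomial bounds for untuned stepsizes.}
Theorem~\ref{thm:ms} sharpens Theorem~1 of \citet{source} for the same algorithm and the same assumptions. The new bound is polynomial in all parameters once $K\ge L_1^2\gamma_0^2$. For a multi-step version of the algorithm, it also gives the stochastic $\cO(K^{-1/4})$ rate without knowledge of any problem constant.

\paragraph{$\bullet$ A faster stochastic method.}
Theorem~\ref{thm:rt} gives a method that needs $\cO(\bar L\Delta\Phi/\epsilon^2)$ rounds, apart from initialization. Each client sends only $\cO(\bar L\Delta/(\alpha\epsilon^2))$ messages in expectation, as in the noiseless case. For comparison, \nalg{EF21-SGDM} sends $\cO(\epsilon^{-4})$ messages.

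\paragraph{$\bullet$ A matching lower bound.}
Theorem~\ref{thm:lower} shows that every linear-span method needs $\Omega(\bar L\Delta\Phi/\epsilon^2)$ rounds. For this class it also closes the logarithmic gap left by \citet{huang} and \citet{he} under ordinary smoothness. The answer can exceed their lower bound by a factor of order $\log n$.

\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\textbf{Method}&\textbf{Reference}&\textbf{Smoothness}&\textbf{Extra term $X$}\\\hline
\alg{EControl}&\citet{gao}&$L$&$\chi^{1/2}/\alpha^{5/2}$\\
\alg{EF21-SGDM}&\citet{fat}&$L$&$\chi^{1/2}/\alpha$\\
\alg{EF21-SGD2M}&\citet{fat}&$L$&$\chi^{1/3}/\alpha$\\
\alg{NEOLITHIC}&\citet{he}&$L$&$\log(1/\epsilon)/\alpha$\\
\nalg{EF21-SGDM}&\citet{source}&$(L_0,L_1)$&$\chi^{1/2}/\alpha^{3/2}$\\
\nalg{EF21-RT}&\textbf{Theorem~\ref{thm:rt}}&$(L_0,L_1)$&$\log(1+\chi)/\alpha$\\\hline
Lower bound, zero-respecting&\citet{huang}&$L$&$0$\\
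Lower bound, linear-span&\textbf{Theorem~\ref{thm:lower}}&$(L_0,L_1)$&$\log(1+\chi)/\alpha$\\\hline
\end{tabular}
\caption{Round complexities in the form $\frac{\bar L\Delta}{\epsilon^2}\big(\frac1\alpha+\frac{\sigma^2}{n\epsilon^2}+X\big)$, for $\alpha\le1/2$ and without initialization terms. In the $L$-smooth rows, $\bar L=L$, and the cited papers use the stronger criterion $\E\|\nabla f\|^2\le\epsilon^2$. The \alg{NEOLITHIC} bound hides further logarithms of problem constants. The entry for \nalg{EF21-SGDM} comes from retuning the stepsize and momentum in its proof; the stated theorem is weaker.}
\label{tab}
\end{table}

\section{Related Works}

\paragraph{Error feedback.}
\alg{EF21} \citep{ef21} compresses the difference between a local gradient and a stored estimate. Stochastic variants with linear speedup are due to \citet{fat} and \citet{gao}. The method \alg{NEOLITHIC} \citep{huang,he} accumulates a minibatch and compresses the residual repeatedly. We borrow both devices and combine them with the \alg{EF21} memory. \citet{sadiev} study parameter-agnostic normalized variants under ordinary smoothness, and \citet{thomsen} give tight analyses of specific error feedback methods. Debiasing by random truncation is a standard Monte Carlo technique \citep{rhee}. \citet{zukerman} applied multilevel estimators of this kind to biased compressors.

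\paragraph{Generalized smoothness and normalization.}
The closest work is \citet{source}, whose Lyapunov argument we adapt. \citet{muon} extend it to non-Euclidean norms and recover the same Euclidean rates. On a single node, \citet{hubler} show that an exponential dependence on $L_1$ is unavoidable for a family of normalized methods with decreasing stepsizes. Our stepsizes depend on the horizon, so that result does not apply here. \citet{liang} prove that the single-node complexity is $\Theta\big((L_0\Delta/\epsilon^2+L_1\Delta/\epsilon)(1+\sigma^2/\epsilon^2)\big)$.

\paragraph{Lower bounds.}
Our hard instance starts from the zero-chain of \citet{carmon}. We use the Bernoulli oracle of \citet{arjevani}. As in \citet{huang}, we split the chain between two groups of clients and delay progress by compressors with shared randomness. \citet[Section~6]{liang} add cancelling linear terms to the components of a finite sum, and deduce that individual $(L_0,L_1)$-smoothness alone gives no dimension-free complexity bound. Those components are unbounded below. We use the same cancellation principle with nonnegative components, which yields the exact dependence on $\Delta$ and $\delta$. The compressor that forces the logarithm appears to be new. Its analysis resembles the geometric growth of the signal-to-noise ratio in feedback communication \citep{sk}.

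\section{Preliminaries}

\paragraph{Notations.}
The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, $[n]=\{1,\dots,n\}$, and logarithms are natural. We set $g/\norm g=0$ when $g=0$, and $0^0=1$. In our results, $\cO$, $\Omega$ and $\Theta$ hide only universal constants whenever the problem parameters are displayed.

\paragraph{Problem formulation.}
Client $i\in[n]$ holds a differentiable function $f_i$, and the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}.
\end{equation}
Starting from $x^0$, we seek a point $\hat x$ with $\E\norm{\nabla f(\hat x)}\le\epsilon$. In one \emph{round}, each client computes at most one stochastic gradient and sends at most one compressed message. The server then broadcasts without compression. One iteration of \nalg{EF21} or \nalg{EF21-SGDM} is one round.

\paragraph{Assumptions.}
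We work under the assumptions of \citet{source}.

\begin{assumption}[Lower Boundedness of $f$]\label{as:f}
$f^{\inf}:=\inf f$ is finite, and $f(x^0)-f^{\inf}\le\Delta$ for some $\Delta>0$.
\end{assumption}

\begin{assumption}[Lower Boundedness of $f_i$]\label{as:fi}
Each $f_i^{\inf}:=\inf f_i$ is finite, and $\delta^{\inf}:=\frac1n\sum_i(f^{\inf}-f_i^{\inf})\le\delta$.
\end{assumption}

\begin{assumption}[Generalized Smoothness of $f_i$]\label{as:smooth}
There are $L_0,L_1\ge0$, not both zero, such that for all $i,x,y$,
\[
\norm{\nabla f_i(x)-\nabla f_i(y)}\le\Big(L_0+L_1\sup_{u\in[x,y]}\norm{\nabla f_i(u)}\Big)\norm{x-y}.
\]
\end{assumption}

\begin{assumption}[Contractive Compressor]\label{as:comp}
For some $\alpha\in(0,1]$, the compressor of client $i$ in round $k$ satisfies $\E\|\cC_i^k(v)-v\|^2\le(1-\alpha)\norm v^2$ for all $v$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
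The oracle of client $i$ returns a vector $\nabla f_i(x;\xi)$ with mean $\nabla f_i(x)$ and $\E\norm{\nabla f_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

Samples are independent across clients and rounds. The compressors of each round use fresh randomness, independent of the samples and of the algorithm's own random choices. Compressors of different clients in the same round may be dependent. Note that $\delta^{\inf}\ge0$.

\section{Normalized Error Feedback with Multi-Step Compression}

Suppose that client $i$ holds a vector $v$, and that both the client and the server hold an estimate $g$ of it. The procedure $\Send(v,g,R)$ repeats the following for $R$ rounds: the client transmits $\cC_i^k(v-g)$, and both sides add this message to $g$. It returns the final $g$. Algorithm~\ref{alg:ms} uses this procedure inside \nalg{EF21}. With exact gradients and $B=R=R_0=1$, it is precisely \nalg{EF21}.

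\begin{algorithm}[h]
\caption{Normalized Error Feedback with Multi-Step Compression (\nalg{EF21-MS})}\label{alg:ms}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\gamma>0$; positive integers $T,B,R,R_0$; vectors $x^0,g_1^{-1},\dots,g_n^{-1}$
\FOR{$t=0,\dots,T-1$}
\STATE Each client computes the mean $v_i^t$ of $B$ stochastic gradients at $x^t$
\STATE Each client runs $g_i^t=\Send(v_i^t,g_i^{t-1},R)$, with $R_0$ in place of $R$ if $t=0$
\STATE The server sets $g^t=\frac1n\sum_ig_i^t$ and $x^{t+1}=x^t-\gamma g^t/\norm{g^t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of \nalg{EF21-MS}]\label{thm:ms}
Let Assumptions~\ref{as:f}--\ref{as:var} hold, and define
\[
q=(1-\alpha)^{R/2},\qquad c=\frac12+\frac{2q}{1-q},\qquad
V^0=f(x^0)-f^{\inf}+\frac{2\gamma}{1-q}\cdot\frac1n\sum_{i=1}^n\E\norm{v_i^0-g_i^0}.
\]
For every $\gamma>0$, Algorithm~\ref{alg:ms} satisfies
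\[
\min_{0\le t<T}\E\norm{\nabla f(x^t)}\le\frac{V^0}{\gamma T}
+c\gamma e^{L_1\gamma}\big(2L_0+4L_1^2(V^0+\delta^{\inf})\big)
+\Big(\frac2{\sqrt n}+\frac{4q}{1-q}\Big)\frac{\sigma}{\sqrt B}.
\]
\end{theorem}

\paragraph{Comparison in the deterministic setting.}
Take $\sigma=0$, $B=R=R_0=1$, $T=K+1$ and $\gamma=\gamma_0/\sqrt{K+1}$. The two bounds on $\sqrt{K+1}\,\min_t\E\|\nabla f(x^t)\|$ are
\begin{align*}
\text{\citet{source}:}\quad&\frac{V^0}{\gamma_0}\exp\big(8cL_1^2\gamma_0^2e^{L_1\gamma_0}\big)+c\gamma_0e^{L_1\gamma_0}\big(2L_0+8L_1^2\delta^{\inf}\big),\\
\text{Theorem~\ref{thm:ms}:}\quad&\frac{V^0}{\gamma_0}\big(1+4cL_1^2\gamma_0^2e^{L_1\gamma}\big)+c\gamma_0e^{L_1\gamma}\big(2L_0+4L_1^2\delta^{\inf}\big).
\end{align*}
The second is never larger, and $e^{L_1\gamma}\le e$ once $K+1\ge L_1^2\gamma_0^2$. For example, one experiment of \citet{source} uses $\alpha=1/4$, $L_1=4$, $\gamma_0=1$ and $K=5000$. There the factor multiplying $V^0$ drops from more than $e^{90000}$ to less than $1000$.

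\paragraph{Comparison in the stochastic setting.}
Take $g_i^{-1}=0$, $T=B=R=R_0=m$ and $\gamma=\gamma_0/\sqrt m$, with any $\gamma_0>0$. These choices involve no problem constant and use at most $K=2m^2$ rounds. Let $G_0=\frac1n\sum_i\|\nabla f_i(x^0)\|$. If $m\ge\max\{2/\alpha,L_1^2\gamma_0^2\}$, then $q\le1/2$, $L_1\gamma\le1$ and $V^0\le\Delta+4\gamma q(G_0+\sigma)$. Theorem~\ref{thm:ms} then gives
\[
\min_{0\le t<T}\E\norm{\nabla f(x^t)}=\cO\left(\frac{\Delta/\gamma_0+\gamma_0\bar L+\sigma/\sqrt n}{K^{1/4}}+(G_0+\sigma)(1-\alpha)^{\sqrt{K/8}}\right).
\]
Theorem~2 of \citet{source} has the same leading term, but only for $\gamma_0\le1/(16L_1)$. Its compression term decays as $\sigma/(\alpha\sqrt K)$, whereas the one above decays faster than any power of $K$.\footnote{Their statement has no term in $G_0$. Their proof bounds the initial compression error by the noise alone, although Assumption~\ref{as:comp} bounds it in terms of the whole stochastic gradient.}

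\section{Normalized Error Feedback with Random Truncation}

The compression errors in Algorithm~\ref{alg:ms} may all point in the same direction, so each client must make its own error small. Algorithm~\ref{alg:rt} lets each client stop after an independent geometric number of stages, and reweights the later stages. The bias is then as small as if all $J$ stages had been run, and the added fluctuations average out over the clients. A client runs fewer than two stages on average. The server does not need to know $N_i^t$, since a silent client contributes zero.

\begin{algorithm}[h]
\caption{Normalized Error Feedback with Random Truncation (\nalg{EF21-RT})}\label{alg:rt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\gamma>0$; positive integers $T,B,R,R_0,J$; $x^0$; $g_i^{-1}=0$ for all $i$
\FOR{$t=0,\dots,T-1$}
\FOR{each client $i$ in parallel}
\STATE Compute $v_i^t$ and $g_i^t$ as in Algorithm~\ref{alg:ms}, and set $g_{i,1}^t=g_i^t$
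\STATE Draw $N_i^t\in[J]$ independently, with $\Pr(N_i^t\ge j)=2^{1-j}$ for $j\in[J]$
\STATE Run $g_{i,j}^t=\Send(v_i^t,g_{i,j-1}^t,R)$ for $j=2,\dots,N_i^t$
\ENDFOR
\STATE The server sets $g^t=\frac1n\sum_i\big(g_i^t+\sum_{j=2}^{N_i^t}2^{j-1}(g_{i,j}^t-g_{i,j-1}^t)\big)$
\STATE The server sets $x^{t+1}=x^t-\gamma g^t/\norm{g^t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complexity of \nalg{EF21-RT}]\label{thm:rt}
Let Assumptions~\ref{as:f}--\ref{as:var} hold, and let $0<\epsilon\le\sqrt{\bar L\Delta}$. Run Algorithm~\ref{alg:rt} with
\begin{gather*}
\gamma=\frac{\epsilon}{80\bar L},\qquad
T=\Big\lceil\frac{400\bar L\Delta}{\epsilon^2}\Big\rceil,\qquad
B=\Big\lceil\frac1\alpha+\frac{576\sigma^2}{n\epsilon^2}\Big\rceil,\qquad
R=1+\Big\lfloor\frac{\log16}{\lambda}\Big\rfloor,\\
J=1+\Big\lfloor\frac{\log(1024(1+\chi))}{\lambda R}\Big\rfloor,\qquad
R_0=R+\Big\lceil\frac1\alpha\log\frac{\bar L(\Delta+\delta)}{\epsilon^2}\Big\rceil.
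\end{gather*}
Let $\hat x=x^t$, where $t\in\{0,\dots,T-1\}$ is drawn with probability proportional to $(1+13L_1^2\gamma^2)^{-t}$. Then $\E\norm{\nabla f(\hat x)}\le\epsilon$. With $K_0:=\frac1\alpha\log(1+\delta/\Delta)$, the method uses
\begin{enumerate}
\item $\cO\big(\frac{\bar L\Delta}{\epsilon^2}\Phi+K_0\big)$ rounds;
\item $\cO\big(\frac{\bar L\Delta}{\alpha\epsilon^2}+K_0\big)$ messages per client, in expectation;
\item $\cO\big(\frac{\bar L\Delta}{\epsilon^2}\big(\frac1\alpha+\frac{\sigma^2}{n\epsilon^2}\big)\big)$ stochastic gradients per client.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rt} replaces the powers of $\chi$ in Table~\ref{tab} by $\log(1+\chi)$. Unlike the logarithm in the \alg{NEOLITHIC} bound, this term vanishes when $\sigma=0$. It also affects only the number of rounds, and is absent from the message and sample counts.

\section{A Matching Lower Bound}

\begin{definition}[Linear-Span Method]\label{def:span}
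Let $x^0=0$. At any time, let $\cS_i$ be the span of the stochastic gradients computed so far by client $i$ and of the messages sent by all clients in completed rounds. In each round of a \emph{linear-span method}, client $i$ queries its oracle at a point of $\cS_i$. It then sends $\cC_i^k(u_i)$ for some $u_i$ in the updated $\cS_i$. The output lies in $\cS_1+\dots+\cS_n$. The choices within these subspaces are unrestricted.
\end{definition}

A client may discard its sample, or stay silent by taking $u_i=0$. The class allows momentum, normalization, norm clipping, local steps and repeated compression. It contains all methods in Table~\ref{tab}. It does not contain coordinate-wise methods or methods that re-encode a vector before compressing it.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a universal constant $c_*>0$ with the following property. Let $n\ge2$, $\alpha\in(0,1]$, $\Delta,\epsilon>0$ and $L_0,L_1,\delta,\sigma\ge0$ satisfy $\epsilon^2\le c_*\bar L\Delta$. Then there are a dimension $d$, functions, oracles and compressors satisfying Assumptions~\ref{as:f}--\ref{as:var}, such that every linear-span method that runs for
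\[
K\le c_*\frac{\bar L\Delta}{\epsilon^2}\,\Phi
\]
rounds has $\E\norm{\nabla f(\hat x)}\ge2\epsilon$.
\end{theorem}

Theorems~\ref{thm:rt} and~\ref{thm:lower} agree up to a universal constant whenever $\log(1+\delta/\Delta)\le\bar L\Delta/\epsilon^2$, because $K_0$ is then absorbed.

\paragraph{The dependence on $L_1$.}
Take $L_0=\sigma=\delta=0$ and $\alpha=1$. One client needs $\cO(L_1\Delta/\epsilon)$ iterations \citep{liang}, but two clients need $\Omega(L_1^2\Delta^2/\epsilon^2)$. The reason is that large local gradients permit large curvature while cancelling in the average. In particular, the order of the deterministic bound of \citet{source} with an optimally tuned $\gamma_0$ cannot be improved by linear-span methods.

\paragraph{The logarithm.}
For $\alpha\le1/2$ we have $\Phi=\Theta\big((1+\chi/n+\log(1+\chi))/\alpha\big)$. The logarithm dominates when $1\ll\chi\ll n\log n$. At $\chi=n$, the complexity exceeds the lower bound of \citet{huang} by a factor of order $\log n$. Their bound holds for the larger class of zero-respecting methods, so we do not rule out attaining it there.

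The mechanism is as follows. A contractive compressor may delete a useful coordinate as long as the vector is dominated by noise. We construct a compressor against which the best signal-to-noise ratio in $\cS_i$ grows by a factor of at most $(1-\alpha)^{-2}$ per message. Each new coordinate therefore takes logarithmically many rounds to reach the server, however many clients there are.

\section{Conclusion and Future Works}

We have improved both convergence theorems of \citet{source} under their assumptions, and shown that the resulting round complexity is optimal among linear-span methods, up to the initialization term $K_0$.

Several questions remain. The tuning in Theorem~\ref{thm:rt} uses the problem constants, and we do not know whether the same complexity is attainable without them. Our lower bound uses high dimension and worst-case compressors. It leaves open whether the logarithm is needed for a specific compressor such as top-$k$, or for methods outside Definition~\ref{def:span}. Finally, our results are theoretical, and the practical value of random truncation remains to be tested.

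\appendix

\section{Lemmas}

Write $M_i(x):=L_0+L_1\norm{\nabla f_i(x)}$ and $M(x):=\frac1n\sum_iM_i(x)$. We use one external result, \citet[Proposition~3.2]{chen}, in the form given in \citet[Lemma~1]{source}. It states that Assumption~\ref{as:smooth} implies
\begin{align}
\norm{\nabla f_i(y)-\nabla f_i(x)}&\le M_i(x)e^{L_1\norm{y-x}}\norm{y-x},\label{eq:lip}\\
f_i(y)&\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac12M_i(x)e^{L_1\norm{y-x}}\norm{y-x}^2.\label{eq:upper}
\end{align}
The cases $L_0=0$ and $L_1=0$ follow by taking limits. The next three lemmas correspond to Lemmas~2--4 of \citet{source}. The first and third are sharper than their counterparts.

\begin{lemma}\label{lem:M}
Under Assumptions~\ref{as:f}--\ref{as:smooth}, $M(x)\le2L_0+4L_1^2(f(x)-f^{\inf}+\delta^{\inf})$ for all $x$. Moreover, $G_0:=\frac1n\sum_i\|\nabla f_i(x^0)\|\le4\sqrt{\bar L(\Delta+\delta)}$.
\end{lemma}
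\begin{proof}
Fix $x$, and let $G=\norm{\nabla f_i(x)}$ and $D_i=f_i(x)-f_i^{\inf}$. Suppose $G>0$. Apply \eqref{eq:upper} to a step of length $s=G/(2M_i)$ along $-\nabla f_i(x)$. Since $e^{L_1s}\le e^{1/2}\le2$, we get $D_i\ge sG-M_is^2$, that is, $G^2\le4M_iD_i$. Hence
\[
M_i(M_i-2L_0)\le(M_i-L_0)^2=L_1^2G^2\le4L_1^2M_iD_i,
\]
and so $M_i\le2L_0+4L_1^2D_i$. Both conclusions are trivial if $G=0$. Averaging over $i$ proves the first claim. By Cauchy--Schwarz, $G_0\le2\sqrt{M(x^0)(\Delta+\delta)}$, and $M(x^0)\le4\bar L$.
\end{proof}

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:smooth}, the point $x^+=x-\gamma g/\norm g$ satisfies
\[
f(x^+)\le f(x)-\gamma\norm{\nabla f(x)}+2\gamma\norm{g-\nabla f(x)}+\tfrac12\gamma^2e^{L_1\gamma}M(x).
\]
\end{lemma}
\begin{proof}
Average \eqref{eq:upper} over $i$, and use
\[
\langle\nabla f(x),g/\norm g\rangle\ge\norm g-\norm{g-\nabla f(x)}\ge\norm{\nabla f(x)}-2\norm{g-\nabla f(x)}.\qedhere
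\]
\end{proof}

\begin{lemma}\label{lem:rec}
Let $V^t\ge0$ satisfy $V^{t+1}\le(1+\theta)V^t-\gamma W^t+\gamma b$ for $0\le t<T$, where $\theta\ge0$ and $\gamma>0$. Let $p_0,\dots,p_{T-1}$ be probabilities proportional to $(1+\theta)^{-t}$. Then
\[
\sum_{t<T}p_tW^t\le\frac{V^0}{\gamma}\Big(\frac1T+\theta\Big)+b.
\]
\end{lemma}
\begin{proof}
Multiply the recursion by $(1+\theta)^{-t-1}$ and sum over $t$. This gives $\sum_tp_tW^t\le V^0/(\gamma Z)+b$, where $Z=\sum_{t<T}(1+\theta)^{-t-1}$. If $\theta=0$, then $Z=T$. Otherwise, Bernoulli's inequality $(1+\theta)^T\ge1+\theta T$ gives
\[
Z=\frac{1-(1+\theta)^{-T}}{\theta}\ge\frac{T}{1+\theta T}.\qedhere
\]
\end{proof}

\section{Convergence Proof for Algorithm~\ref{alg:ms} (Theorem~\ref{thm:ms})}

We prove a lemma that covers both algorithms. All expectations below are finite, because $\|x^t-x^0\|\le\gamma t$. Applying Assumption~\ref{as:comp} $R$ times shows that, conditionally on the past,
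\begin{equation}\label{eq:send}
\E\norm{v-\Send(v,g,R)}^2\le q^2\norm{v-g}^2,\qquad q=(1-\alpha)^{R/2}.
\end{equation}
For $\mu,\nu\ge0$, define a seminorm on tuples $u=(u_1,\dots,u_n)$ of vectors by
\begin{equation}\label{eq:N}
\cN(u):=\frac\mu n\sum_{i}\norm{u_i}+\frac\nu n\Big(\sum_{i}\norm{u_i}^2\Big)^{1/2}\le\frac{\mu+\nu}{n}\sum_{i}\norm{u_i}.
\end{equation}
By Jensen's inequality, for constants $s_i\ge0$,
\begin{equation}\label{eq:jensen}
\E\norm{u_i}^2\le s_i^2\ \text{ for all }i\quad\Longrightarrow\quad
\E\,\cN(u)\le\frac\mu n\sum_is_i+\frac\nu n\Big(\sum_is_i^2\Big)^{1/2}.
\end{equation}
Let $v^t=\frac1n\sum_iv_i^t$, $e_i^t=v_i^t-g_i^t$ and $\cE^t=\E\,\cN(e_1^t,\dots,e_n^t)$.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{as:f}--\ref{as:var} hold. Suppose that Algorithm~\ref{alg:ms} or~\ref{alg:rt} satisfies
\begin{equation}\label{eq:dir}
\E\norm{g^t-v^t}\le\cE^t\quad\text{for all }t.
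\end{equation}
Define $V^t=\E f(x^t)-f^{\inf}+\frac{2\gamma}{1-q}\cE^t$, and let
\[
\hat c\ge e^{L_1\gamma}\Big(\frac12+\frac{2q(\mu+\nu)}{1-q}\Big),\qquad
S=\Big(\frac2{\sqrt n}+\frac{4q(\mu+\nu/\sqrt n)}{1-q}\Big)\frac{\sigma}{\sqrt B}.
\]
Then, with probabilities $p_t$ proportional to $(1+4\hat cL_1^2\gamma^2)^{-t}$,
\[
\sum_{t<T}p_t\,\E\norm{\nabla f(x^t)}\le\frac{V^0}{\gamma T}+\hat c\gamma\big(2L_0+4L_1^2(V^0+\delta^{\inf})\big)+S.
\]
\end{lemma}
\begin{proof}
For the analysis, run one more iteration so that $V^T$ is defined. Let $\eta_i^t=v_i^t-\nabla f_i(x^t)$. By independence of the samples, $\E\|\eta_i^t\|^2\le\sigma^2/B$ and $\E\|v^t-\nabla f(x^t)\|\le\sigma/\sqrt{nB}$. Put $W^t=\E\|\nabla f(x^t)\|$. Lemma~\ref{lem:descent} and \eqref{eq:dir} give
\begin{equation}\label{eq:fstep}
\E f(x^{t+1})\le\E f(x^t)-\gamma W^t+2\gamma\cE^t+\frac{2\gamma\sigma}{\sqrt{nB}}+\frac{\gamma^2e^{L_1\gamma}}2\E M(x^t).
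\end{equation}
Applying \eqref{eq:send} and \eqref{eq:jensen} conditionally gives $\cE^{t+1}\le q\,\E\,\cN\big((v_i^{t+1}-g_i^t)_{i\in[n]}\big)$. We split
\[
v_i^{t+1}-g_i^t=e_i^t+\big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)\big)+\eta_i^{t+1}-\eta_i^t.
\]
Use the triangle inequality for $\cN$. Bound the gradient difference by \eqref{eq:N} and \eqref{eq:lip}, and the two noise terms by \eqref{eq:jensen}. The result is
\begin{equation}\label{eq:estep}
\cE^{t+1}\le q\Big(\cE^t+(\mu+\nu)\gamma e^{L_1\gamma}\E M(x^t)+2\Big(\mu+\frac\nu{\sqrt n}\Big)\frac\sigma{\sqrt B}\Big).
\end{equation}
Add $\frac{2\gamma}{1-q}$ times \eqref{eq:estep} to \eqref{eq:fstep}. Since $2\gamma+\frac{2\gamma q}{1-q}=\frac{2\gamma}{1-q}$,
\[
V^{t+1}\le V^t-\gamma W^t+\hat c\gamma^2\E M(x^t)+\gamma S.
\]
By Lemma~\ref{lem:M}, $\E M(x^t)\le2L_0+4L_1^2(V^t+\delta^{\inf})$. Now apply Lemma~\ref{lem:rec} with $\theta=4\hat cL_1^2\gamma^2$ and $b=\hat c\gamma(2L_0+4L_1^2\delta^{\inf})+S$.
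\end{proof}

\subsection{Proof of Theorem~\ref{thm:ms}}
In Algorithm~\ref{alg:ms}, $v^t-g^t=\frac1n\sum_ie_i^t$. Thus \eqref{eq:dir} holds with $\mu=1$ and $\nu=0$. Apply Lemma~\ref{lem:main} with $\hat c=ce^{L_1\gamma}$, and bound the minimum by the weighted mean.\qed

\section{Convergence Proof for Algorithm~\ref{alg:rt} (Theorem~\ref{thm:rt})}

\begin{lemma}\label{lem:trunc}
If $q\le1/4$, then Algorithm~\ref{alg:rt} satisfies \eqref{eq:dir} with $\mu=q^{J-1}$ and $\nu=3$.
\end{lemma}
\begin{proof}
Condition on everything up to the computation of $g_1^t,\dots,g_n^t$, and drop the index $t$. Define $g_{i,j}$ for all $j\le J$ as the estimate that client $i$ would obtain if it did not stop. These vectors are independent of $N_1,\dots,N_n$. By \eqref{eq:send},
\begin{equation}\label{eq:stages}
\big(\E\norm{v_i-g_{i,j}}^2\big)^{1/2}\le q^{j-1}\norm{e_i}.
\end{equation}
The server's direction is $g=\frac1n\sum_i(g_{i,J}+Z_i)$, where
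\[
Z_i=\sum_{j=2}^J\big(2^{j-1}\mathbf 1\{N_i\ge j\}-1\big)(g_{i,j}-g_{i,j-1}).
\]
Given all the $g_{i,j}$, the vectors $Z_i$ are independent and centered. Hence $\E\|\sum_iZ_i\|^2=\sum_i\E\|Z_i\|^2$. The $j$th scalar coefficient has second moment $2^{j-1}-1$. Minkowski's inequality and \eqref{eq:stages} therefore give
\[
\big(\E\norm{Z_i}^2\big)^{1/2}\le\sum_{j\ge2}2^{(j-1)/2}\big(q^{j-2}+q^{j-1}\big)\norm{e_i}
\le\frac{5\sqrt2/4}{1-\sqrt2/4}\norm{e_i}\le3\norm{e_i}.
\]
Together with \eqref{eq:stages} for $j=J$, this yields
\[
\E\norm{g-v}\le\frac{q^{J-1}}n\sum_i\norm{e_i}+\frac3n\Big(\sum_i\norm{e_i}^2\Big)^{1/2}.
\]
Taking the full expectation proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rt}}

\paragraph{Accuracy.}
Since $\epsilon^2\le\bar L\Delta$ and $L_1^2\Delta\le\bar L$, we have $L_1\gamma\le1/80$ and $\gamma\epsilon\le\Delta/80$. The choices of $R$, $J$ and $B$ give $q\le1/4$, $q^J\le1/(32\sqrt{1+\chi})$ and $\sigma/\sqrt B\le\epsilon\sqrt\chi$. Thus
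\[
\frac{\sigma}{\sqrt{nB}}\le\frac\epsilon{24},\qquad\frac{q^J\sigma}{\sqrt B}\le\frac\epsilon{32}.
\]
By Lemma~\ref{lem:trunc}, Lemma~\ref{lem:main} applies with $\mu=q^{J-1}$ and $\nu=3$. We may take $\hat c=13/4$, because $e^{1/80}(\frac12+\frac83)\le\frac{13}4$. The weights $p_t$ are then those that define $\hat x$. The noise term satisfies
\[
S\le\frac{6\sigma}{\sqrt{nB}}+\frac{16}3\cdot\frac{q^J\sigma}{\sqrt B}\le\frac{5\epsilon}{12}.
\]
Next, $(1-\alpha)^{R_0/2}\le q\epsilon/\sqrt{\bar L(\Delta+\delta)}\le q$. Since $g_i^{-1}=0$, inequalities \eqref{eq:send}--\eqref{eq:jensen} and Lemma~\ref{lem:M} give
\[
\cE^0\le(1-\alpha)^{R_0/2}\Big(4G_0+\Big(q^{J-1}+\frac3{\sqrt n}\Big)\frac\sigma{\sqrt B}\Big)
\le4\epsilon+\frac\epsilon{32}+\frac\epsilon{32}\le5\epsilon.
\]
Hence $V^0\le\Delta+\frac{40}3\gamma\epsilon\le\frac76\Delta$, and $2L_0+4L_1^2(V^0+\delta^{\inf})\le\frac{14}3\bar L$. Lemma~\ref{lem:main} now yields
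\[
\E\norm{\nabla f(\hat x)}\le\frac{7\epsilon}{30}+\frac{13}4\cdot\frac{14}3\cdot\frac\epsilon{80}+\frac{5\epsilon}{12}<\epsilon.
\]

\paragraph{Cost.}
The method uses at most $T(B+JR)+R_0-R$ rounds and $TB$ samples per client. Since $\E N_i^t\le2$, each client sends at most $2RT+R_0-R$ messages in expectation. From $\lambda\ge\alpha$ we get
\[
R\le\frac4\alpha,\qquad JR\le\frac{11}\alpha+\frac{\log(1+\chi)}\lambda,\qquad
R_0-R\le1+\frac1\alpha\log\frac{\bar L\Delta}{\epsilon^2}+K_0.
\]
The three cost bounds follow, as $\bar L\Delta/\epsilon^2\ge1$.\qed

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

We build one family of functions. We then pair it with three choices of oracles and compressors, one for each term of $\Phi$.

\subsection{The Hard Functions}

\paragraph{Parameters.}
We choose $A,\kappa>0$ and a function $m$ according to which of $L_0$, $L_1^2\Delta$ and $L_1^2\delta$ is largest, breaking ties arbitrarily:
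\begin{center}
\begin{tabular}{ccccc}
Case&Largest term&$A$&$\kappa$&$m(w)$\\\hline
1&$L_0$&$\Delta/4$&$\sqrt{L_0/(9A)}$&$1/\cosh(\kappa w)$\\
2&$L_1^2\Delta$&$\Delta/4$&$L_1/7$&$1/\cosh(\kappa w)$\\
3&$L_1^2\delta$&$\delta/4$&$L_1/7$&$1$\\\hline
\end{tabular}
\end{center}
In every case $A\ge\Delta/4$ and $\Lambda:=\kappa^2A\ge\bar L/588$. Also $0<m\le1$, $m(0)=1$, $m'(0)=0$, $|m'|\le\kappa m$ and $|m''|\le\kappa^2m$.

\paragraph{The chain.}
Let $s(t)=1/(1+e^{-t})$. Then $|s''|\le s'\le s\le e^t$ and $s'\le1/4$. On $[-1,1]$ we have $s\ge1/4$ and $s'\ge1/6$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define
\[
\phi(u,v)=1+\psi(-u)s(-v)-\psi(u)s(v).
\]
Then
\begin{equation}\label{eq:phi}
0\le\phi\le2,\qquad\partial_u\phi\le0,\qquad\partial_v\phi=-\psi(|u|)s'(v),\qquad\nabla\phi(0,v)=0,
\end{equation}
and $\|\nabla^2\phi\|\le\ell$ for a universal constant $\ell\ge1$. Set
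\[
a=96\epsilon,\qquad r=\frac{a\ell}\Lambda,\qquad H=\Big\lfloor\frac{\Lambda\Delta}{8\ell a^2}\Big\rfloor.
\]
If $c_*$ is small enough, then $H\ge2$ and $H-1=\Omega(\bar L\Delta/\epsilon^2)$. For $y\in\R^H$, with $y_0:=r$, and for $p\in\{1,2\}$, let
\[
F_p(y)=ar\sum_{j\in[H],\ j\equiv p\ (\mathrm{mod}\ 2)}\phi(y_{j-1}/r,\,y_j/r).
\]
We call the summand with index $j$ \emph{link $j$}. Links of equal parity involve disjoint coordinates. Therefore
\begin{equation}\label{eq:F}
F_p\ge0,\qquad F_1+F_2\le2arH\le\Delta/4\le A,\qquad\|\nabla^2F_p\|\le\kappa^2A,\qquad\norm{\nabla F_p}\le\sqrt2\,\kappa A.
\end{equation}
The last bound holds because a nonnegative $\Lambda$-smooth function $F$ satisfies $\norm{\nabla F}^2\le2\Lambda F$.

\paragraph{The local functions.}
The variable is $x=(y,z,w,x')\in\R^H\times\R\times\R\times\R^D$, with $D$ chosen later. Let $P$ be the orthogonal projection onto the last block, on which the functions will not depend. With $\kappa_p=(-1)^p\kappa$, define
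\[
Q_p(y,z)=\begin{cases}F_p(y)&\text{in Case 1},\\ Ae^{\kappa_pz}+s(\kappa_pz)F_p(y)&\text{in Cases 2 and 3}.\end{cases}
\]
Split $[n]$ into sets $I_1$ and $I_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, so that $n/|I_p|\le3$. For $i\in I_p$, put
\[
f_i(x)=\frac n{|I_p|}\,m(w)\,Q_p(y,z).
\]
Then $f=m(w)(Q_1+Q_2)$. We say that the clients in $I_p$ \emph{own} the links of $F_p$.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:valid}
The functions $f_i$ satisfy Assumptions~\ref{as:f}--\ref{as:smooth} with $x^0=0$.
\end{lemma}
\begin{proof}
All $f_i$ are nonnegative. In Cases 1 and 2, letting $w\to\infty$ shows that $f_i^{\inf}=f^{\inf}=0$. Hence $\delta^{\inf}=0$, and $f(0)\le2A+\Delta/4\le\Delta$. In Case 3, $f\ge2A$ and $f(0)\le2A+\Delta/4$. So $f(0)-f^{\inf}\le\Delta$, and $\delta^{\inf}\le f(0)\le\delta/2+\Delta/4\le\delta$.

For Assumption~\ref{as:smooth}, it suffices to show $\|\nabla^2f_i\|\le L_0+L_1\|\nabla f_i\|$ and integrate along a segment. The norm of a symmetric $2\times2$ block matrix is at most the larger norm of its diagonal blocks plus the norm of its off-diagonal block. Thus
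\begin{equation}\label{eq:prod}
\|\nabla^2(mQ_p)\|\le m\big(\max\{\|\nabla^2Q_p\|,\kappa^2Q_p\}+\kappa\norm{\nabla Q_p}\big).
\end{equation}
In Case 1, \eqref{eq:F} bounds this by $3\kappa^2A$. Hence $\|\nabla^2f_i\|\le9\kappa^2A=L_0$.

In Cases 2 and 3, let $Y=Ae^{\kappa_pz}$. By \eqref{eq:F} and the bounds on $s$,
\begin{gather*}
Q_p\le2Y,\qquad\kappa Y\le|\partial_zQ_p|\le2\kappa Y,\qquad\norm{\nabla_yQ_p}\le\sqrt2\,\kappa Y,\\
|\partial_z^2Q_p|\le2\kappa^2Y,\qquad\|\nabla_y^2Q_p\|\le\kappa^2Y,\qquad\norm{\partial_z\nabla_yQ_p}\le\sqrt2\,\kappa^2Y.
\end{gather*}
The lower bound on $|\partial_zQ_p|$ holds because its two terms have the same sign. It follows that $\norm{\nabla Q_p}\le3\kappa Y$ and $\|\nabla^2Q_p\|\le4\kappa^2Y$. By \eqref{eq:prod},
\[
\|\nabla^2(mQ_p)\|\le7\kappa^2mY\le7\kappa\,|\partial_z(mQ_p)|\le L_1\norm{\nabla(mQ_p)}.
\]
This inequality is preserved under multiplication by $n/|I_p|$.
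\end{proof}

\begin{lemma}\label{lem:grad}
If $w=0$ and $y_H=0$, then $\norm{\nabla f(x)}\ge4\epsilon$.
\end{lemma}
\begin{proof}
Let $j\ge1$ be the first index with $|y_j|<r$, so that $|y_{j-1}|\ge r$. By \eqref{eq:phi}, both $\partial_{y_j}F_1$ and $\partial_{y_j}F_2$ are nonpositive, and one of them is at most $-a/6$. Hence $|\partial_{y_j}f|\ge a/24=4\epsilon$ in Case 1, and also in Cases 2 and 3 if $|\kappa z|\le1$. In Cases 2 and 3 with $|\kappa z|>1$,
\[
|\partial_zf|=\kappa\big|2A\sinh(\kappa z)+s'(\kappa z)(F_2-F_1)\big|\ge\kappa A\big(2\sinh1-\tfrac14\big)\ge\kappa A.
\]
Finally, $(\kappa A)^2=\Lambda A\ge\Lambda\Delta/4\ge a^2$, because $H\ge1$.
\end{proof}

For $u\in\R^d$, write $y_j(u)$ for its $j$th $y$-coordinate. Let $\prog(u)$ be the largest $j\in[H]$ with $y_j(u)\ne0$, or $0$ if there is none. For a subspace, $\prog$ denotes the maximum over its elements. By \eqref{eq:phi}, a link whose first argument is zero has zero gradient. Together with $|\partial_v\phi|\le1/4$, this gives the following for $0\le j<H$.
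\begin{itemize}
\item[(Z1)] If client $i$ does not own link $j+1$ and $\prog(x)\le j$, then $\prog(\nabla f_i(x))\le j$.
\item[(Z2)] If client $i$ owns link $j+1$ and $\prog(x)\le j+1$, then $\prog(\nabla f_i(x))\le j+1$ and $|y_{j+1}(\nabla f_i(x))|\le a$.
\end{itemize}

The \emph{level} of a run is the largest value of $\prog$ among the messages sent so far, and is initially $0$. \emph{Phase $j$} consists of the rounds that begin at level $j$. In all constructions below, a $y$- or $w$-coordinate that vanishes in $\nabla f_i(x)$ also vanishes in the stochastic gradient. Likewise, such a coordinate that vanishes in $u$ also vanishes in $\cC_i^k(u)$.

\begin{lemma}\label{lem:phase}
For such oracles and compressors, every vector of every $\cS_i$ has $w=0$. For $j<H$, phase $j$ starts with $\prog(\cS_i)\le j$ for all $i$. During the phase, $\prog(\cS_i)\le j+1$ for the owners of link $j+1$, and $\prog(\cS_i)\le j$ for the other clients. If the phase ends, the new level is $j+1$.
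\end{lemma}
\begin{proof}
The first claim follows by induction from $m'(0)=0$. For the rest, suppose that phase $j$ starts as stated, which is true for $j=0$. By (Z1) and (Z2), queries preserve the stated bounds. So do messages with $\prog\le j$. The phase ends after the first round containing any other message. All messages of that round have $\prog\le j+1$, so phase $j+1$ starts as stated.
\end{proof}

We now define the oracle and compressor that force the logarithm. Suppose $\sigma>0$ and $\alpha<1$, and set $b=1-\alpha$ and $\beta=1-b^2$. Every call of an oracle or a compressor draws an independent vector $\zeta$, uniformly from the $2D$ signed coordinate vectors of the last block. Define
\begin{equation}\label{eq:adv}
\nabla f_i(x;\zeta)=\nabla f_i(x)+\sigma\zeta,\qquad
\cC(u)=u^\circ+\beta Pu+b\sqrt\beta\,\norm{Pu}\,\zeta.
\end{equation}
Here $u^\circ=u-Pu$, with one exception: if $j=\prog(u)\ge1$ and $y_j(u)^2\le b\norm{Pu}^2$, then the coordinate $y_j$ of $u^\circ$ is set to zero.

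\begin{lemma}\label{lem:log}
The oracle and compressor in \eqref{eq:adv} satisfy Assumptions~\ref{as:comp} and~\ref{as:var}. On the event that all drawn vectors $\zeta$ lie on distinct coordinate axes, every completed phase has more than
\[
\tau_3:=\frac{\log(1+\alpha\sigma^2/a^2)}{2\lambda}
\]
rounds.
\end{lemma}
\begin{proof}
The oracle is unbiased and has variance $\sigma^2$. Since $\E\zeta=0$ and $(1-\beta)^2+b^2\beta=b^2$,
\[
\E\norm{\cC(u)-u}^2=\norm{u-Pu-u^\circ}^2+b^2\norm{Pu}^2.
\]
If no coordinate is deleted, this is at most $b\norm u^2$. If $y_j=y_j(u)$ is deleted, it equals
\[
by_j^2+(1-b)y_j^2+b^2\norm{Pu}^2\le by_j^2+b\norm{Pu}^2\le b\norm u^2.
\]
So Assumption~\ref{as:comp} holds.

Now work on the stated event. For any vector computed so far, its last block is supported on previously drawn axes. Each new $\zeta$ is therefore orthogonal to all such vectors.

Fix a phase $j<H$. For each client $i$, we maintain a vector $h_i$ that is supported on the axes drawn so far by that client and satisfies
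\begin{equation}\label{eq:cert}
y_{j+1}(u)=\langle h_i,u\rangle\qquad\text{for all }u\in\cS_i.
\end{equation}
This implies $y_{j+1}(u)^2\le\norm{h_i}^2\norm{Pu}^2$ on $\cS_i$. By Lemma~\ref{lem:phase}, we can take $h_i=0$ at the start of the phase.

\emph{Queries.} Suppose client $i$ receives $G=\nabla f_i(x)+\sigma\zeta$. Replace $h_i$ by $h_i+\sigma^{-1}y_{j+1}(G)\zeta$. Inner products with the old $\cS_i$ do not change. Since $PG=\sigma\zeta$, the inner product with $G$ is $y_{j+1}(G)$. So \eqref{eq:cert} is preserved. By (Z1), (Z2) and Lemma~\ref{lem:phase}, $|y_{j+1}(G)|\le a$. Hence $\norm{h_i}^2$ increases by at most $a^2/\sigma^2$.

\emph{Messages.} Suppose that $\norm{h_i}^2\le b$ for all $i$ after the queries of a round. Let client $i$ compress $u_i\in\cS_i$ with the draw $\zeta_i$. We have $\prog(u_i)\le j+1$ and $y_{j+1}(u_i)^2\le b\norm{Pu_i}^2$. So this coordinate is either zero or deleted. Thus every message has $y_{j+1}=0$, and the phase continues.

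To restore \eqref{eq:cert}, we must make $h_i$ orthogonal to all $n$ new messages. Set
\[
h_i'=h_i-\frac{\sqrt\beta\,\langle h_i,u_i\rangle}{b\norm{Pu_i}}\,\zeta_i,
\]
with $h_i'=h_i$ if $Pu_i=0$. Inner products with the old $\cS_i$ do not change. For the client's own message,
\[
\langle h_i',\cC(u_i)\rangle=\beta\langle h_i,u_i\rangle-\beta\langle h_i,u_i\rangle=0.
\]
For $l\ne i$ we have $\langle h_i',\cC(u_l)\rangle=\beta\langle h_i,u_l\rangle$. The vector $u_l$ is a combination of earlier messages and of stochastic gradients of client $l$. The earlier messages lie in $\cS_i$ and have $y_{j+1}=0$, so they are orthogonal to $h_i$ by \eqref{eq:cert}. The last blocks of the stochastic gradients lie on axes drawn by client $l$, so these gradients are orthogonal to $h_i$ as well. Hence $\langle h_i',\cC(u_l)\rangle=0$, and \eqref{eq:cert} holds for $h_i'$ on the enlarged $\cS_i$. By Cauchy--Schwarz,
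\[
\norm{h_i'}^2\le(1+\beta/b^2)\norm{h_i}^2=b^{-2}\norm{h_i}^2.
\]

\emph{Induction.} Define
\[
\rho_t=\frac{a^2}{\sigma^2}\sum_{k=0}^{t-1}b^{-2k}=\frac{a^2}{\sigma^2}\cdot\frac{b^2(b^{-2t}-1)}{1-b^2}.
\]
If $t\le\tau_3$, then $b^{-2t}-1\le\alpha\sigma^2/a^2$, and so $\rho_t\le b^2/(1+b)\le b$. The two steps above now show, by induction over $1\le t\le\tau_3$, that $\norm{h_i}^2\le\rho_t$ after the queries of the $t$th round of the phase, and that the phase does not end in that round.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\tau_1=1/\alpha$ and $\tau_2=\sigma^2/(na^2)$. Let $\tau_3$ be as in Lemma~\ref{lem:log}, with $\tau_3=0$ if $\sigma=0$ or $\alpha=1$. Put
\[
\tau=\max\{\tau_1,\tau_2,\tau_3\},\qquad K_*=\frac{(H-1)\tau}2,\qquad D=\lceil(2nK_*)^2\rceil.
\]
By concavity, $\log(1+\chi/96^2)\ge\log(1+\chi)/96^2$. Hence $\tau\ge\Phi/(6\cdot96^2)$, and $K_*\ge c_*\bar L\Delta\Phi/\epsilon^2$ if $c_*$ is small enough.

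Fix $K\le K_*$, and let $U$ be the level after $K$ rounds. By Lemma~\ref{lem:phase}, $U$ is the number of completed phases. We choose the oracles and compressors so that
\begin{equation}\label{eq:goal}
\Pr(U\ge H-1)\le1/2.
\end{equation}

\emph{If $\tau=\tau_1$,} use exact gradients. In each round, toss one coin for all clients. With probability $\alpha$ every compressor is the identity, and otherwise every compressor returns zero. Assumption~\ref{as:comp} holds. The level can rise only when the compressors are the identity, so $\E U\le\alpha K\le(H-1)/2$. Markov's inequality gives \eqref{eq:goal}.

\emph{If $\tau=\tau_2$,} use identity compressors, and let $\pi=a^2/\sigma^2$. Note that $\pi\le1$, since $\tau_2\ge\tau_1\ge1$. At a point $x$ with $j=\prog(x)<H$, the oracle multiplies the coordinate $y_{j+1}$ of $\nabla f_i(x)$ by $\xi/\pi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$. If $\prog(x)=H$, the oracle is exact. It is unbiased, and by (Z1) and (Z2) its variance is at most $a^2/\pi=\sigma^2$. When $\xi=0$, its output has $\prog$ at most $\prog(x)$. By Lemma~\ref{lem:phase}, every completed phase therefore contains a draw with $\xi=1$. So $\E U\le nK\pi=K/\tau_2\le(H-1)/2$, and \eqref{eq:goal} follows again.

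\emph{If $\tau=\tau_3$,} use \eqref{eq:adv}. There are at most $2nK$ draws of $\zeta$. Two of them share an axis with probability at most $(2nK)^2/(2D)\le1/2$. Otherwise, Lemma~\ref{lem:log} gives $U\le K/\tau_3\le(H-1)/2$. This proves \eqref{eq:goal}.

On the event $U\le H-2$, Lemma~\ref{lem:phase} shows that every vector of $\cS_1+\dots+\cS_n$ has $w=0$ and $y_H=0$. By Lemma~\ref{lem:grad}, $\norm{\nabla f(\hat x)}\ge4\epsilon$ on this event. Its probability is at least $1/2$, so $\E\norm{\nabla f(\hat x)}\ge2\epsilon$.\qed

\end{document}
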